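# Clustered Federated Learning without a Gradient Gap: The Broadcast Cost of Gradient-based Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The CFL-GP algorithm of Kim, Kim and de Veciana (2024) groups clients by their gradients at models that are broadcast in turn. Its guarantee assumes that those models already expose a gap between every two clusters. We determine the cost of finding such models. We consider $C$ clients in $K$ clusters, with strongly convex losses of condition number $\kappa$ in unrestricted dimension. Optimal models are $\Delta$ apart, and broadcast models have norm at most $\omega$. Let $\ell=\frac12\sqrt\kappa\log(\omega/\Delta)$ and let $\eta$ be the normalized gradient variance. Assume that $\kappa$ and $\omega/\Delta$ exceed absolute constants, that $4K\le C\le e^\ell$, and that $\eta\le1$.

We prove that exact clustering takes $\Theta(K\ell)$ broadcasts. The lower bound holds even if every client answers every broadcast without noise, so serving one cluster at a time is optimal. For quadratic population losses with general bounded-variance noise ($\eta>0$), the cost is instead of order $\ell\,(1+K\eta^{\Theta(1/\ell)})$. The exponent is $(1+o(1))/\ell$ as $\kappa$ and $\omega/\Delta$ grow. The upper bound superposes many clusters in one broadcast. The lower bounds rest on a factorial decay inequality for adaptive queries shared by independent random matrices.

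## 1. Introduction

In Clustered Federated Learning (CFL), a Central Unit (CU) must discover which clients share a data distribution and train one model for each group (Sattler et al., 2020; Mansour et al., 2020; Ghosh et al., 2020). Gradients are a natural signal for this task, since the CU collects them anyway.

CFL-GP (Kim et al., 2024) maintains $K$ models. Every $P$ iterations it broadcasts one of them, in round-robin order, and clusters the accumulated gradients. For Gaussian noise of total variance $\sigma^2$, it recovers the clusters with probability $1-\delta$ after
$$O\Big(KP+\frac{K^2PC^2\sigma^2}{\delta^2\Delta_g^2}\Big)\tag{1}$$
iterations. Here $\Delta_g$ is an assumed lower bound on the difference between the averaged gradients of any two clusters, along the algorithm's own trajectory (their Assumption 3).

Two features of (1) stand out. Without noise, it does not depend on how hard the losses are to optimize. It also pays for visiting the $K$ models in turn, although each broadcast is answered by all clusters and might be designed to test all of them. We therefore ask:

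*If the clusters are known only to have different optimal models, how many models must be broadcast to tell them apart, and can one broadcast do the work of many?*

Our contributions are as follows, under the standing assumptions of Section 2.

**Lower bounds:** In high dimension, every protocol needs $\Omega(K\ell+K\eta\log(C/K))$ broadcasts. The first term holds with exact gradients. Hence $\Delta_g$ in (1) cannot be replaced by any function of the curvature, the model radius and the separation of the optima. This applies to every method that evaluates gradients at $K$ models per iteration.

**Matching upper bound:** Treating the clusters one after another attains the lower bound when $\eta\le1$ and $C\le e^\ell$. In all other cases it attains it up to logarithmic factors.

**Algorithm design:** For quadratic losses and $C\le e^\ell$, we give a protocol that tests $M$ groups with each broadcast, provided $\eta\le(2M)^{-\Theta(\ell)}$. Under general bounded-variance noise, we prove that this trade-off is optimal.

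The closest earlier lower bounds concern the solution of a single linear system (Dereziński et al., 2026; Shamir, 2026). They do not give the factor $K$, and they do not apply to a task whose output is only a partition. Appendix A discusses related work.

## 2. System Model

There are $C$ clients in $K\ge2$ unknown clusters. Each cluster has at least two clients, and $C\ge4K$. Clients in cluster $k$ share a population loss $F_k:\mathbb R^d\to\mathbb R$ with minimizer $\theta_k^*$.

**Assumption 1 (Losses).** Each $F_k$ is $\mu$-strongly convex and $L$-smooth. Also $\|\theta_k^*\|\le\omega/2$, and $\|\theta_k^*-\theta_{k'}^*\|\ge\Delta$ for $k\ne k'$. We take $\kappa=L/\mu\ge17$ and $\omega\ge200\Delta$.

In one *broadcast*, the CU chooses a model $\theta$ with $\|\theta\|\le\omega$, and every client returns its population gradient at $\theta$ plus noise. Kim et al. impose the same norm bound.

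**Assumption 2 (Noise).** Given the past, the noise vectors of a broadcast are independent and centered, with expected squared norm at most $\sigma^2$.

A protocol may be randomized and adaptive. It knows all parameters and has unlimited computation.

**Problem 1 (Broadcast complexity).** Find the least $T$ such that, for every $d$, some protocol with $T$ broadcasts outputs the exact partition with probability at least $2/3$ on every instance. We denote it by $T^*$, and by $T^*_{\rm quad}$ when all $F_k$ are required to be quadratic.

Sending a model to only some clients is weaker than broadcasting it. Our lower bounds therefore apply to the total number of models at which gradients are requested.

**Notation:** We write $\lesssim$ and $\asymp$ for relations up to universal constants, and $c,c_1,\dots$ for such constants. We set
$$\eta=\frac{\sigma^2}{\mu^2\Delta^2},\qquad \ell=\frac{\sqrt\kappa}{2}\log\frac\omega\Delta,\qquad r=1-\frac2{\sqrt{\kappa-1}},$$
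$$\ell_-=1+\Big\lfloor\frac{\log(\omega/(25\Delta))}{\log(1/r)}\Big\rfloor,\qquad \ell_+=\lceil\sqrt\kappa\rceil+\Big\lceil\frac{\sqrt\kappa}2\log\frac{4\omega}\Delta\Big\rceil .$$
Then $r\in[\frac12,1)$ and $\ell_\pm\asymp\ell$. Moreover, $\ell_\pm/\ell\to1$ as both $\kappa$ and $\omega/\Delta$ tend to infinity.

## 3. Algorithm

**Sequential partitioning.** For general losses, the CU picks an unassigned client and finds a model at which its gradient is small. The clients with small gradients at that model form one cluster. The CU removes them and repeats. Appendix B.4 gives the details.

**Superposed partitioning.** For quadratic losses, write the normalized gradient of client $i$ as
$$\nabla F_{(i)}(\omega x)/(L\omega)=B_ix-a_i .$$
The spectrum of $B_i$ lies in $[1/\kappa,1]$, and $\|a_i\|\le1/2$. Broadcasting $0$ gives an estimate of $a_i$. After that, broadcasting $\omega x$ gives an estimate of $B_ix$.

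Put $T_0=1+3K\ell_+$ and $\tau=2\sigma\sqrt{10CT_0}/(L\omega)$. The CU maintains a partition of the clients into *classes*. To *split* a class by vectors $(y_i)$, it joins two members when $\|y_i-y_{i'}\|\le2\tau$ and takes the connected components.

> **Algorithm 1: Superposed partitioning.** Input: an integer $M\in[1,K]$.
>
> 1. Broadcast $0$ to obtain estimates $y_i^0$ of $a_i$. Split the set of all clients by $(y_i^0)$. Mark all classes open.
> 2. While an open class exists, run a *phase*. Activate $M$ open classes, or all of them if there are fewer. Set $y_i=y_i^0$. For $t=1,\dots,\ell_+$:
>    - Choose one client from each active class. Form $z_t=\sum_i\xi_iy_i$ over these clients, with fresh independent $\xi_i\sim\mathcal N(0,1)$.
>    - Broadcast $\omega x_t$, where $x_t=z_t/\max\{1,\|z_t\|\}$. Replace each $y_i$ by the estimate of $B_ix_t$.
>    - Split the active classes by $(y_i)$. The pieces stay active. If more than $2M$ classes are active, abort the phase and leave them open.
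>
>    If the phase is not aborted, close all its active classes.
> 3. Output the classes. In any case, stop after $T_0$ broadcasts.

A phase runs a power iteration for all active classes within a single vector. Each step dilutes the signal of any one class by about $\sqrt M$. The protocol works if the signal still exceeds the noise after $\ell_+$ steps.

## 4. Theoretical Analysis

### (1) What shared queries can reach

Let $W_1,\dots,W_m$ be independent $d\times d$ GOE matrices, with variance $1/d$ off the diagonal and $2/d$ on it. Let $b_i$ be the $i$-th coordinate vector. Define the Chebyshev polynomials $U_j$ by
$$\sum_{j\ge0}z^jU_j(x)=(1+z^2-zx)^{-1}.\tag{2}$$
For large $d$, the vectors $U_j(W_i)b_i$ approximate the Lanczos vectors of $(W_i,b_i)$.

A *probing procedure* adaptively chooses orthonormal vectors $v_1,\dots,v_T$, possibly using an independent random seed. After choosing $v_t$, it sees $W_iv_t$ for every $i$. Let $V=(v_1\cdots v_T)$. Below, $o(1)$ means convergence to zero in probability as $d\to\infty$.

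**Lemma 1 (Factorial decay).** *Fix $m,T,n\ge1$ and any sequence of probing procedures indexed by $d$. There are random variables $s_i\ge0$ with $\sum_is_i\le T+o(1)$ such that, for every $i$,*
$$\|V^\top U_{n-1}(W_i)b_i\|^2\le\frac{s_i^{\,n}}{n!}+o(1).$$
*If $T<n$, the left side is $o(1)$.*

Although every matrix answers every query, the queries act as a budget that must be divided among the matrices. A typical matrix is explored only to depth $O(T/m)$.

### (2) General losses

**Theorem 1.** *Under Assumptions 1 and 2,*
$$K\Big(\ell+\eta\log\frac CK\Big)\ \lesssim\ T^*\ \lesssim\ K\big(\ell+\log C+\eta\log C+\eta\log^3\kappa\big).$$
*The lower bound holds for Gaussian noise. Its term $K\ell$ holds even if clients return exact gradients and exact loss values. In particular, $T^*\asymp K\ell$ when $\eta\le1$ and $C\le e^\ell$.*

The bounds also match for every $\eta$ when $\max\{K^2,e^{\log^3\kappa}\}\le C\le e^\ell$.

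**Corollary 1.** *Consider CFL-GP with gradient averaging and iterates kept in the ball of radius $\omega$. Fix any step sizes, any period, and any initialization independent of the losses. For all large $d$ there is a noiseless instance satisfying Assumption 1 on which the following both hold with probability at least $1/2$:*

- *Two clusters have identical gradients at every model evaluated in the first $\lfloor c\ell\rfloor$ iterations.*
- *The partition after those iterations is wrong.*

**Remark 1 (The gap assumption).** For $\sigma=0$, the bound (1) is $O(KP)$ whatever the value of $\Delta_g>0$, while $\ell$ can be arbitrarily large. The gap assumption thus acts as a condition on the starting models. Reaching models that satisfy it can take as many broadcasts, in order, as training all $K$ models to accuracy $\Delta$ by accelerated gradient descent.

### (3) Quadratic losses

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $C\le e^\ell$ and $0<\eta\le1$. Then*
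$$\ell\big(1+K\eta^{1/\ell_-}\big)\ \lesssim\ T^*_{\rm quad}\ \lesssim\ \ell\big(1+K\eta^{1/\ell_+}\big).$$

**Remark 2 (Precision buys superposition).** Regard $\log(1/\eta)$ as the number of accurate digits in a gradient. With $O(\ell)$ digits, quadratic losses are as hard as general ones. Saving a large factor $M\le K$ takes $\Theta(\ell\log M)$ digits. When $\sigma=0$, a single random broadcast separates distinct quadratics almost surely. Theorem 2 shows that, in unrestricted dimension, no positive variance bound allows this.

**Remark 3 (Noise model).** The lower bound in Theorem 2 uses non-Gaussian noise. Its population losses are quadratic, and its sample losses are smooth and convex but not quadratic.

## 5. Conclusion and Discussion

Without an assumed gradient gap, gradient-based partitioning costs, in the worst case, one accelerated optimization run per cluster. Sharing broadcasts does not reduce this order for general losses. For quadratic losses under bounded-variance noise, it does so only at very high precision.

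We have not tracked the dimension that the lower bounds require. We do not determine the complexity for quadratic losses under Gaussian noise, and Theorem 1 leaves logarithmic gaps outside the stated regimes. Our bounds count every model at which gradients are evaluated, so they do not limit the communication of protocols with free local training.

## A. Related Work

**Clustered Federated Learning.** Ghosh et al. (2020) analyze loss-based assignment from a warm start. Sinha and Chatterjee (2026) describe initializations from which such assignment fails. Sattler et al. (2020) split clients near stationary points, and Vardhan et al. (2024) cluster locally trained models. Werner et al. (2023) compare all gradients at each client's own model, and our sequential protocol follows that principle. Their lower bound concerns the estimation of a cluster mean, and those of Even et al. (2022) concern sample complexity. We know of no earlier lower bound on the number of models needed to reveal the clusters.

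**Oracle complexity.** The $\sqrt\kappa\log(1/\varepsilon)$ lower bound for one quadratic goes back to Nemirovski and Yudin (1983). For randomized algorithms, Dereziński et al. (2026) proved it after work by Braverman et al. (2020) and Chewi et al. (2024), and Shamir (2026) gave a short proof. The Krylov reductions in this line allow degree $T$ after $T$ queries. Applied to each of $m$ matrices, they cannot yield the depth $T/m$ of Lemma 1. Finite-sum lower bounds (Agarwal and Bottou, 2015; Woodworth and Srebro, 2016) charge separately for each function queried, whereas here all functions answer at once.

**Borrowed techniques.** Conditioning a GOE matrix on adaptive queries is standard (Bolthausen, 2014; Simchowitz et al., 2018). Writing it as a shift plus its adjoint is Voiculescu's model of a semicircular element. Inequality (5) is a discrete form of the classical estimate for iterated Volterra kernels. Losses that are flat near zero along a hidden direction appear in Woodworth and Srebro (2016). Oracles that reveal a direction with small probability appear in Arjevani et al. (2023). Lemma 4 adapts the recursive regularization of Allen-Zhu (2018) and Foster et al. (2019) to bounded queries.

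## B. Technical Results

**Proof Sketch.** The hard instance has $K-1$ groups with independent random Hessians. One group secretly consists of two clusters, whose losses differ only along a deep Lanczos vector. The CU does not know which group this is, and by Lemma 1 it cannot explore most groups deeply.

We use the following standard facts (see Anderson et al., 2010). The $U_j$ are orthonormal for the semicircle law $\nu$ on $[-2,2]$. For $j\ge k$ they satisfy $U_jU_k=U_{j-k}+U_{j-k+2}+\dots+U_{j+k}$. A GOE matrix $W$ has $\|W\|=2+o(1)$. Finally, Wigner's theorem and rotation invariance give
$$x^\top f(W)y=\langle x,y\rangle\int f\,d\nu+o(1)\tag{3}$$
whenever $f$ is continuous near $[-2,2]$ and $x,y$ are independent of $W$ and bounded in probability.

### B.1. Proof of Lemma 1

Write $\approx$ for equality up to an error of norm $o(1)$. Let $Q_t$ be the projection onto the orthogonal complement of $v_1,\dots,v_t$. Define
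$$g_{i,t}=Q_tW_iv_t,\qquad G_i=(g_{i,1}\cdots g_{i,T}),\qquad N_i=V^\top G_i,\qquad\beta_i=V^\top b_i .$$
The $T\times T$ matrix $N_i$ is strictly lower triangular. Set $s_i=\|N_i\|_F^2+\|\beta_i\|^2$.

**Step 1: The budget.** Given the first $t-1$ answers, the compressions $Q_{t-1}W_iQ_{t-1}$ are distributed as compressions of fresh independent GOE matrices. This follows by induction. In an orthonormal basis of the range of $Q_{t-1}$ that begins with $v_t$, the next answer reveals the first column, and the remaining block is independent of that column.

Consequently, given the past and $v_t$, the vectors $g_{i,t}$ are independent $\mathcal N(0,Q_t/d)$, and $v_t^\top W_iv_t\sim\mathcal N(0,2/d)$. The Gram matrix of the whole family $\{b_i,g_{i,t}\}_{i,t}$ is therefore $I+o(1)$. By Bessel's inequality, the squared inner products of each $v_t$ with this family sum to at most $1+o(1)$. Summing over $t$ gives $\sum_is_i\le T+o(1)$.

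**Step 2: The visible part of a Lanczos vector.** Drop the index $i$. We claim that, for each fixed $j$,
$$V^\top U_j(W)b\approx N^j\beta.\tag{4}$$
Put $Q=Q_T$, $\Pi=I-Q$, $S=GV^\top$ and $\tilde W=QWQ$. Summing the identities
$$Q_{t-1}WQ_{t-1}-Q_tWQ_t=g_tv_t^\top+v_tg_t^\top+(v_t^\top Wv_t)v_tv_t^\top$$
over $t$ gives $W\approx\tilde W+S+S^\top$. Step 1 gives $S^\top S\approx\Pi$ and $S^\top b\approx0$.

We work coefficientwise with the formal power series
$$x=\sum_{j\ge0}z^jS^jb,\qquad w=\sum_{l\ge1}z^lU_l(\tilde W)Qx.$$
The coefficients of $w$ lie in the range of $Q$, so $V^\top w=0$ and $Sw=0$. Given all the answers, $\tilde W$ acts on that range as a GOE matrix scaled by $\sqrt{1-T/d}$. Since $\int U_l\,d\nu=0$ for $l\ge1$, (3) gives $G^\top w\approx0$. Hence $S^\top w\approx0$.

By (2), $(1+z^2-z\tilde W)(Qx+w)=Qx$. Therefore
$$\begin{aligned}(1+z^2-zW)(x+w)&\approx(1+z^2)\Pi x+Qx-z(S+S^\top)x\\&\approx(I-zS^\top)(I-zS)x=b-zS^\top b\approx b.\end{aligned}$$
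Multiply by $\sum_jz^jU_j(W)$, whose coefficients are bounded in probability. This yields $x+w\approx\sum_jz^jU_j(W)b$. Applying $V^\top$ proves (4), because $V^\top S^jb=N^j\beta$.

**Step 3: Decay.** Let $\alpha_t=\beta_t^2+\sum_{t'}N_{tt'}^2$ and $A_t=\alpha_1+\dots+\alpha_t$, so that $A_T=s$. Let $p_j(t)$ be the squared norm of the first $t$ entries of $N^j\beta$. We show by induction on $j$ that
$$p_j(t)\le A_t^{j+1}/(j+1)!.\tag{5}$$
The case $j=0$ is clear. For $j\ge1$, triangularity and Cauchy–Schwarz give
$$(N^j\beta)_t^2\le\alpha_t\,p_{j-1}(t-1)\le\frac{\alpha_tA_{t-1}^j}{j!}\le\frac{A_t^{j+1}-A_{t-1}^{j+1}}{(j+1)!}.$$
Summing over $t$ proves (5). The lemma follows from (4) and (5) with $j=n-1$. If $T<n$, then $N^{n-1}=0$. ∎

### B.2. Lower Bounds from a Hidden Cluster

#### B.2.1. The instance

Put $m=K-1$, $n=\ell_-$, $k=n-1$, $R=\omega/3$ and $\lambda=L(1-r)/4$. By the definition of $\ell_-$,
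$$25\Delta/\omega\le r^k\le50\Delta/\omega\le1/4.\tag{6}$$
For $i\in[m]$ and $h\ge0$, define
$$A_i=\tfrac L4(1+r^2-rW_i),\qquad u_i=U_k(W_i)b_i,\qquad h_0=\tfrac12R\sqrt{1-r^2}\,r^k,$$
$$F_i(\theta)=\tfrac12\theta^\top A_i\theta-\tfrac L4R\sqrt{1-r^2}\,\langle b_i,\theta\rangle,\qquad F_i^h(\theta)=F_i(\theta)+\tfrac\lambda2\big(|\langle u_i,\theta\rangle|-h\big)_+^2 .$$
The loss $F_i^0$ is quadratic. The loss $F_i^h$ agrees with $F_i$, in value and gradient, wherever $|\langle u_i,\theta\rangle|\le h$.

**Lemma 2.** *Fix $i\in[m]$ and $h\in\{0,h_0\}$. With probability tending to one, the $K$ losses $F_1,\dots,F_m,F_i^h$ satisfy Assumption 1.*

*Proof.* By (3), $\|u_i\|=1+o(1)$. Up to $o(1)$, the curvature of each loss is at least $\frac L4(1-r)^2=L/(\kappa-1)>\mu$. It is at most $\frac L4\big((1+r)^2+1-r\big)<L$.

Let $\varphi(x)=(1+r^2-rx)^{-1}=\sum_jr^jU_j(x)$. The minimizer of $F_i$ is $\theta_i^*=R\sqrt{1-r^2}\,\varphi(W_i)b_i$. By (3), $\|\theta_i^*\|\to R$ and $\langle u_i,\theta_i^*\rangle\to2h_0$. For $i'\ne i$, two applications of (3) give $\langle\theta_i^*,\theta_{i'}^*\rangle\to0$.

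Drop the index $i$. When $\langle u,\theta^*\rangle>h$, the stationarity condition shows that the minimizer $\theta'$ of $F^h$ satisfies
$$\theta^*-\theta'=\frac{\langle u,\theta^*\rangle-h}{1+\lambda u^\top A^{-1}u}\,\lambda A^{-1}u .$$
Let $\gamma=(1-r^{2k+2})/(1-r^2)$. By the product formula, $\int\varphi U_jU_k\,d\nu$ equals $r^{j-k}\gamma$ for $j\ge k$, and lies in $[0,r^{k-j}\gamma]$ for $j<k$. By Parseval's identity, $\|\varphi U_k\|_{L^2(\nu)}=\chi\gamma/\sqrt{1-r^2}$ for some $\chi\in[1,\sqrt2]$.

Put $a=(1-r)\gamma$, which lies in $[\frac13,\frac23]$ by (6). By (3), $\lambda u^\top A^{-1}u\to a$ and $\lambda\|A^{-1}u\|\to\chi a/\sqrt{1-r^2}$. Hence
$$\|\theta^*-\theta'\|\to\frac{2h_0-h}{\sqrt{1-r^2}}\cdot\frac{\chi a}{1+a}\in\Big[\frac{Rr^k}8,\ Rr^k\Big]\subset\Big[\frac{25\Delta}{24},\ \frac R4\Big].$$
In the limit, $\|\theta'\|\le5R/4<\omega/2$. All other distances between minimizers are at least $(\sqrt2-\frac14)R>\Delta$. ∎

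#### B.2.2. The null run

Divide the clients into $m$ fixed groups of nearly equal size. Each has at least four members. Draw $I$ uniformly from $[m]$. Draw a uniformly random subset $H$ of group $I$ containing half of its members, rounded down. Clients in $H$ receive a modified loss, specified below. All other clients in group $i$ have loss $F_i$ and return exact gradients.

Fix a protocol with $T$ broadcasts for each $d$. Its *null run* is the execution in which the clients of $H$ also answer with $F_I$. This run is independent of $(I,H)$. The true partition takes any given value with probability at most $1/3$. So the null run outputs it with probability at most $1/3$.

Let $\mathcal E_h$ be the event that every broadcast $\theta_t$ of the null run satisfies $|\langle u_I,\theta_t\rangle|\le h$.

**Lemma 3.** *Fix $h>0$. Suppose that*
$$T<n\qquad\text{or}\qquad T\le\frac{mn}{16e}\Big(\frac h\omega\Big)^{2/n}.\tag{7}$$
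*Then $\Pr(\mathcal E_h)\ge7/8-o(1)$.*

*Proof.* Orthonormalize the broadcasts, inserting an arbitrary new direction whenever a broadcast lies in the current span. All null replies, including loss values, are determined by the products $W_iv_t$ seen so far. We thus obtain a probing procedure, and $|\langle u_I,\theta_t\rangle|\le\omega\|V^\top u_I\|$ for all $t$.

The case $T<n$ follows directly from Lemma 1. Otherwise, since $I$ is independent of the $s_i$, we have $s_I\le8T/m$ with probability at least $7/8-o(1)$. On that event,
$$s_I^n/n!\le(es_I/n)^n\le2^{-n}(h/\omega)^2,$$
and Lemma 1 again applies. ∎

#### B.2.3. The term $K\ell$ in Theorem 1, and Corollary 1

Give the clients of $H$ the loss $F_I^{h_0}$, with exact replies. On $\mathcal E_{h_0}$ the real and null runs coincide, by induction on $t$. If (7) holds with $h=h_0$, the protocol succeeds with probability at most $\frac13+\frac18+o(1)$. By Lemma 2, for large $d$ there is a valid instance on which it succeeds with probability below $2/3$.

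By (6), $h_0\ge\Delta\kappa^{-1/4}$. Thus $\log(\omega/h_0)\lesssim n$, and $(h_0/\omega)^{2/n}\gtrsim1$. This proves $T^*\gtrsim K\ell$. Adding isotropic Gaussian noise to the replies cannot help the CU, which could have added it itself.

An iteration of CFL-GP evaluates gradients at no more than $K$ distinct models, so $K$ broadcasts simulate it. For small $c$, the first $\lfloor c\ell\rfloor$ iterations satisfy (7). With probability at least $\frac{13}{24}-o(1)$, the instance is valid, $\mathcal E_{h_0}$ holds and the partition is wrong. Averaging over instances proves Corollary 1. ∎

This argument allows $C$ to depend on $d$. Taking $C=d$ also meets the size conditions $Kd\ge C\ge(\log Kd)^{3/2}$ of Kim et al.

#### B.2.4. The lower bound in Theorem 2

We may assume $T\le Kn$. Set $p=1/(8CKn)$ and $h=\sigma\sqrt{p/2}/\lambda$. Give the clients of $H$ the quadratic loss $F_I^0$. At each broadcast, each of them draws a fresh $Z\sim\mathrm{Bernoulli}(p)$ and returns the gradient of
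$$F_I^h+\frac Zp\big(F_I^0-F_I^h\big).$$
This reply is unbiased. The difference $F_I^0-F_I^h$ is a Huber function of $\langle u_I,\theta\rangle$, with gradient norm at most $\lambda h\|u_I\|$. So the variance is at most $\lambda^2h^2\|u_I\|^2/p$. This is at most $\sigma^2$ when $\|u_I\|^2\le2$, which holds with probability tending to one.

With probability at least $7/8$, all of the at most $CT$ variables $Z$ vanish. If $\mathcal E_h$ also holds, the real and null runs coincide. Under (7), the success probability is therefore at most $\frac13+\frac18+\frac18+o(1)<\frac23$. Finally, $K\le C\le e^\ell$ gives
$$\Big(\frac h\omega\Big)^2\ge\frac{\eta}{16CKn}\Big(\frac\Delta{\kappa\omega}\Big)^2\ge\eta\,e^{-O(n)} .$$
By Lemma 2 and (7), $T^*_{\rm quad}\gtrsim\max\{n,\ Kn\,\eta^{1/n}\}$. ∎

### B.3. The Noise Term in Theorem 1

Let $\sigma>0$. In this subsection, put $m=\lfloor K/2\rfloor$, $q=\lfloor2C/K\rfloor\ge8$, $R=\omega/3$ and $\lambda=6\mu\Delta/\omega$. Form $m$ groups of $q$ clients. A client of group $i$ with label $\zeta\in\{0,1\}$ has loss
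$$\tfrac\mu2\|\theta-Rb_i\|^2+\tfrac{\zeta\lambda}2\langle b_i,\theta\rangle^2$$
and noise $\mathcal N(0,\sigma^2b_ib_i^\top)$. The two minimizers in a group are $R\lambda/(\mu+\lambda)\ge\Delta$ apart.

In each group, fix two clients of each label, and give the other $q-4$ independent uniform labels. If $K$ is odd, the remaining clients form one more cluster, with loss $\frac\mu2\|\theta\|^2$. If $K$ is even, they join a fixed cluster. This is a valid instance.

Give group $i$ a clock that advances by $\lambda^2\langle b_i,\theta_t\rangle^2/\sigma^2$ at broadcast $t$. The final clocks sum to at most $T\lambda^2\omega^2/\sigma^2=36T/\eta$. By Markov's inequality, some fixed group $i$ has final clock at most $\Lambda=288T/(m\eta)$ with probability at least $7/8$.

Attach to each randomly labeled client of this group an independent Brownian motion with drift $\zeta$. Up to a known shift and scaling, its reply is distributed as the increment of this motion over the clock advance. When the clock does not advance, the reply does not depend on $\zeta$. By the strong Markov property, we may generate all its replies in this way.

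If the clock never exceeds $\Lambda$, the output depends on these labels only through the paths on $[0,\Lambda]$. From those paths, the best probability of guessing all the labels is $\Phi(\sqrt\Lambda/2)^{q-4}$, where $\Phi$ is the standard normal distribution function. Success with probability $2/3$ forces this quantity to exceed $1/2$. Hence
$$(q-4)\,\Phi(-\sqrt\Lambda/2)\le\log2 .$$
Since $\Phi(-x)\ge\frac14e^{-x^2}$ for $x\ge0$, we get $\Lambda\ge4\log(q/6)\gtrsim\log(C/K)$. Thus $T\gtrsim K\eta\log(C/K)$. ∎

### B.4. The Upper Bound in Theorem 1

We use the following result of Ghadimi and Lan (2012). Let $f$ be $\mu'$-strongly convex and $L'$-smooth, with minimizer $x^*$ over a closed convex set. Starting from $x_0$, their AC-SA method makes $N$ stochastic gradient queries in that set and has expected suboptimality
$$O\big(L'\|x_0-x^*\|^2/N^2+\sigma^2/(\mu'N)\big).$$
Hence $O(\sqrt{L'/\mu'}+\sigma^2/(\mu'D)^2)$ queries halve a bound $D$ on the root-mean-square distance to $x^*$. By restarting, we reduce this bound from $D$ to $\varepsilon$ with
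$$O\big(\sqrt{L'/\mu'}\,\log(2D/\varepsilon)+\sigma^2/(\mu'\varepsilon)^2\big)\tag{8}$$
queries.

**Lemma 4.** *For a given client with loss $F$, the CU can use $O(\ell+\eta\log^3\kappa)$ broadcasts to find a point $x$ with $\|x\|\le\omega$ such that $\|\nabla F(x)\|\le\mu\Delta/20$ with probability at least $9/10$.*

*Proof.* Put $J=\lceil\log_2\kappa\rceil$, $\mu_j=2^j\mu$ and
$$\delta_j=\frac{\Delta}{4000}\,2^{-j}\max\{2^{-j},1/J\}.$$
Start with $f_0=F$ and $x_0=0$. For $j=0,\dots,J$, let $x_j^*$ minimize $f_j$ over the ball of radius $\omega$. Starting from $x_j$, compute $x_{j+1}$ so that $\varepsilon_j=\|x_{j+1}-x_j^*\|$ satisfies $\mathbb E\varepsilon_j^2\le\delta_j^2$. Then set $f_{j+1}=f_j+\frac{\mu_j}2\|\cdot-x_{j+1}\|^2$.

For $j\le J$, the function $f_j$ is $\mu_j$-strongly convex and $3L$-smooth. Adding the inequalities $f_{j+1}(x_{j+1}^*)\le f_{j+1}(x_j^*)$ and $f_j(x_j^*)\le f_j(x_{j+1}^*)$ gives
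$$\|x_{j+1}^*-x_{j+1}\|\le\varepsilon_j.\tag{9}$$
Also $\delta_{j-1}\le4\delta_j$. By (8), stage $0$ costs $O(\ell+\eta)$, and stage $j\ge1$ costs $O(\sqrt{\kappa/2^j}+\eta J^2)$. The total is as claimed.

By Markov's inequality, $\sum_j\mu_j\varepsilon_j\le\mu\Delta/100$ with probability at least $9/10$. Assume this event. By (9), $\|x_{j+1}^*-x_j^*\|\le2\varepsilon_j$. So $x_J^*$ is within $\Delta/50$ of $x_0^*$ and is interior to the ball. Therefore
$$\nabla F(x_J^*)=-\sum_{j<J}\mu_j(x_J^*-x_{j+1}),\qquad\|x_J^*-x_{j+1}\|\le2\sum_{l\ge j}\varepsilon_l .$$
It follows that $\|\nabla F(x_J^*)\|\le4\sum_l\mu_l\varepsilon_l$. Since $L\le\mu_J$, we conclude that $\|\nabla F(x_{J+1})\|\le5\sum_l\mu_l\varepsilon_l\le\mu\Delta/20$. ∎

The protocol makes at most $10K$ *attempts*. In each, it applies Lemma 4 to an unassigned client. It then broadcasts the resulting point $x$ in $O(\log C)$ batches of $\lceil1+1600\eta\rceil$ repetitions. For each client it takes the median of the norms of the batch means. By the Chebyshev and Hoeffding inequalities, this estimates the client's gradient norm to within $\mu\Delta/20$, except with probability $1/(100KC)$. So all estimates are accurate with probability at least $9/10$.

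Suppose they are, and suppose the chosen client's estimate is at most $\mu\Delta/10$. Then $x$ is within $3\Delta/20$ of that client's minimizer. Members of its cluster have estimates at most $\mu\Delta/5$. By strong convexity, all other clients have estimates at least $4\mu\Delta/5$. The CU then removes this cluster by thresholding at $\mu\Delta/2$. If the chosen client's estimate exceeds $\mu\Delta/10$, the CU removes nothing.

Every attempt in which Lemma 4 succeeds thus removes a cluster. The expected number of attempts in which it fails is at most $K$, so this number exceeds $9K$ with probability at most $1/9$. The protocol errs with probability at most $\frac1{10}+\frac19<\frac13$, within the stated number of broadcasts. ∎

### B.5. The Upper Bound in Theorem 2

Here $n=\ell_+$. The logarithms of $K$, $C$, $\kappa$, $\omega/\Delta$ and $T_0$ are all $O(n)$.

#### B.5.1. A low-degree witness

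**Lemma 5.** *There is $\gamma_0=e^{-O(n)}\le1$ with the following property. For any two distinct clusters with parameters $(B,a)$ and $(B',a')$, either $\|a'-a\|\ge\gamma_0$, or $\|(B'-B)B^ja\|\ge\gamma_0$ for some $0\le j<n$.*

*Proof.* Let $q=\lceil\sqrt\kappa\rceil$, and let $\mathcal T_q$ be the Chebyshev polynomial of the first kind. The polynomial
$$\pi_1(x)=\frac{1-\mathcal T_q(1-2x)}{2q^2x}$$
has $\pi_1(0)=1$. On $[0,1]$ it satisfies $0\le\pi_1\le1$ and $x\pi_1(x)\le1/\kappa$.

Let $\pi_2$ be the Chebyshev polynomial of degree $n-q$ for $[1/\kappa,1]$, normalized by $\pi_2(0)=1$. Then $|\pi_2|\le1$ on $[0,1]$, and $|\pi_2|\le2e^{-2(n-q)/\sqrt\kappa}\le\Delta/(2\omega)$ on $[1/\kappa,1]$.

Put $\pi=\pi_1\pi_2$, $p(x)=(1-\pi(x))/x$ and $\bar x=p(B)a$. Let $F,F'$ be the two losses, and let $\theta^*$ minimize $F$. Then $\nabla F(\omega\bar x)=-LB\pi(B)\theta^*$ has norm at most $\mu\Delta/4$. So $\omega\bar x$ is within $\Delta/4$ of $\theta^*$, which gives $\|\nabla F'(\omega\bar x)\|\ge3\mu\Delta/4$. Subtracting the two gradients,
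$$\|(B'-B)p(B)a-(a'-a)\|\ge\frac\Delta{2\kappa\omega}.$$
The polynomial $\pi$ has degree less than $n$ and is bounded by one on $[0,1]$. Expanding it in the polynomials $\mathcal T_j(1-2x)$ shows that the absolute values of its monomial coefficients sum to $e^{O(n)}$. The same holds for $p$, and the triangle inequality finishes the proof. ∎

#### B.5.2. Analysis of Algorithm 1

**Number of broadcasts.** With probability at least $9/10$, every noise vector has norm at most $\sigma\sqrt{10CT_0}$. Then every estimate $y_i$ has error at most $\tau$, so no true cluster is ever split. Put $\tau'=2C\tau$. After a split, the noiseless vectors of two members of a class differ by at most $\tau'$. The estimate of either is also within $\tau'$ of the noiseless vector of the other.

There are never more than $K$ classes. An aborted phase adds more than $M$ classes. Every completed phase except possibly the last closes at least $M$. So there are at most $2K/M+1\le3K$ phases, and at most
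$$1+n(2K/M+1)\le T_0\tag{10}$$
broadcasts.

**Closed classes are clusters.** Assume for now that $\tau'<\gamma_0$. Fix a phase, and two clusters that start it in the same active class. Then $\|a'-a\|\le\tau'$. Lemma 5 gives $j<n$ and a unit vector $v$ with $v^\top(B'-B)B^ja\ge\gamma_0$. For $1\le t\le j+1$, define
$$w_t=B^{j+1-t}(B'-B)v,\qquad\alpha_t=\langle w_t,x_t\rangle,\qquad\alpha_0=\langle w_1,a\rangle\ge\gamma_0 .$$
Note that $\|w_t\|\le1$.

The sum $z_t$ includes a vector $y$ from the class containing the first cluster. This vector is within $\tau'$ of $Bx_{t-1}$, or of $a$ when $t=1$. Thus $|\langle w_t,y\rangle|\ge|\alpha_{t-1}|-\tau'$. Given the past, we can therefore write $\langle w_t,z_t\rangle=\varsigma_t\zeta_t$, where $\zeta_t$ is standard normal and $\varsigma_t\ge\max\{0,|\alpha_{t-1}|-\tau'\}$.

Let $\rho_t=\min\{1,\ |\zeta_t|/\max\{1,\|z_t\|\}\}$. Then $|\alpha_t|\ge\rho_t|\alpha_{t-1}|-\tau'$. If the phase reaches step $j+1$, it follows that
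$$\|(B'-B)x_{j+1}\|\ge|\alpha_{j+1}|\ge\gamma_0\prod_{t=1}^{j+1}\rho_t-n\tau'.\tag{11}$$

Set $\rho_t=1$ if step $t$ is not executed, or if an earlier noise vector violated its bound. Otherwise $z_t$ combines at most $2M$ vectors of norm at most $2$, so $\mathbb E[\|z_t\|^2\mid\text{past}]\le8M$. Since $\mathbb E|\zeta_t|^{-2/3}<\infty$, the Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E[\rho_t^{-1/3}\mid\text{past}]\le c_1M^{1/6}$$
for some $c_1\ge1$. By iterated conditioning and Markov's inequality,
$$\prod_t\rho_t\ge(30K^3)^{-3}c_1^{-3n}M^{-n/2}$$
except with probability $1/(30K^3)$. A union bound over $3K$ phases and $K^2$ pairs costs $1/10$.

Outside these exceptional events, there are universal constants $c_2,c_3$ such that
$$\gamma_0\prod_t\rho_t\ge e^{-c_2n}M^{-n/2},\qquad\gamma_0\ge e^{-c_2n},\qquad(n+1)\tau'\le e^{c_3n}\sqrt\eta .$$
Let $c_4=\frac12e^{-2(c_2+c_3)}$, and suppose $1\le M\le c_4\eta^{-1/n}$. Then $\tau'<\gamma_0$, as assumed, and the right side of (11) exceeds $\tau'$. So the two clusters are separated by step $j+1$. Every closed class is therefore a single cluster, and the algorithm succeeds with probability at least $4/5$.

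**Choice of $M$.** If $c_4\eta^{-1/n}\ge1$, take $M=\min\{K,\lfloor c_4\eta^{-1/n}\rfloor\}$. Then (10) is $O(n(1+K\eta^{1/n}))$. Otherwise $\eta^{1/n}>c_4$, and the $O(K\ell)$ bound of Theorem 1 already has this order. ∎
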